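\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{Isotonic Regression without a Trade-off\\ between Efficiency and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isotonic M-estimators inherit from the location model a conflict between efficiency under normal errors and resistance to outliers. We show that in isotonic regression this conflict can be removed. We construct a monotone estimator whose error probability at a point has the best exponent available to any consistent estimator, simultaneously for all sizes of the error and all numbers of outlying responses. In particular, it is Bahadur efficient and has the smallest possible maximum bias at every level of contamination. Its breakdown point is the largest possible, and at least twice that of the isotonic M-estimators. It also has the limiting distribution of Brunk's estimator. These results follow from finite sample upper and lower bounds, which extend to several regressors. In the location model no equivariant estimator has these properties.
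\end{abstract}

\section{Introduction}

Suppose that at fixed points $t_1<\dots<t_n$ we observe
\begin{equation}
x_j=\mu(t_j)+\sigma_0u_j, \label{model}
\end{equation}
where the trend $\mu$ is non-decreasing and the $u_j$ are i.i.d.\ N$(0,1)$. Except in Section \ref{sec:scale} we take $\sigma_0=1$. The L$_2$ isotonic estimator converges at rate $n^{-1/3}$ (Brunk, 1970; Wright, 1981), but one outlier can ruin it. The L$_1$ estimator of Wang and Huang (2002) resists outliers and loses efficiency.

\'Alvarez and Yohai (2011) sought a compromise in the isotonic M-estimators with a bounded score function $\psi$. They found that a fraction $\varepsilon$ of outliers produces a bias of order $\varepsilon^{1/2}$. The constant in the bias is governed by $\sup|\psi|/\E\psi'$, and the asymptotic variance by $\E\psi^2/(\E\psi')^2$. These are the two quantities that cannot be minimized together in the location model (Hampel, 1974). It is therefore natural to ask what the best compromise is among \emph{all} estimators of a monotone trend.

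In this paper we show that no compromise is needed. We allow any $m$ responses to be replaced by arbitrary values after the sample has been inspected. Let $\mathcal V_m(x)$ be the set of vectors that differ from $x$ in at most $m$ coordinates, and for a statistic $T$ put
\[
T^{[m]}(x)=\sup_{x'\in\mathcal V_m(x)}T(x').
\]
We judge an estimator $T$ of $\mu(t_0)$ by the probabilities
\begin{equation}
\P\big(T^{[m]}>\mu(t_0)+\delta\big) \label{crit}
\end{equation}
and by their analogues for underestimation. For $m=0$ their exponential rate of decay is the measure of efficiency of Bahadur (1960). The value of $\delta$ beyond which they tend to zero is the maximum bias. We find the best exponent in (\ref{crit}) for each pair $(\delta,m)$, and we construct one estimator that attains all these exponents.

The reason can be stated briefly. A location estimator has to give a definite answer to the question of whether the parameter exceeds a level $y$. In isotonic regression we may instead let blocks of observations cast fractional votes on this question, because the total of the votes locates the point where the trend crosses $y$. Lemma \ref{lem:key} shows that one fractional vote can guard optimally against noise, outliers and every mixture of the two.

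For clean data, Cator (2011) proved that the L$_2$ isotonic estimator is optimal at each trend up to a constant factor. Rates of convergence under contamination were studied by Du et al.\ (2018) for smooth trends, and by Shrotriya and Neykov (2022) for monotone trends with corrupted signs. In parametric models, He and Simpson (1993) bounded the bias from below by means of the total variation distance, and minimum distance functionals are within a factor two of the least bias (Donoho and Liu, 1988). The censored likelihood ratios that we use come from Huber (1965, 1968), whose procedures are exactly minimax for a prescribed amount of contamination. Exponents that combine the Kullback--Leibler and total variation distances, again for a prescribed amount, appear in Chan, Van Parys and Bennouna (2024) and in Managoli, Sahasranand and Prabhakaran (2025). We also borrow the geometric blocks of Birg\'e (1987), and adding up votes is a form of the monotone rearrangement used by Dette, Neumeyer and Pilz (2006) and Chernozhukov, Fern\'andez-Val and Galichon (2009). What is new, to our knowledge, is Lemma \ref{lem:key} and the simultaneous attainment of the exact bounds.

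Section \ref{sec:est} defines the estimator and Section \ref{sec:fs} gives the finite sample bounds. Section \ref{sec:as} derives the optimal exponents, and Section \ref{sec:scale} allows for an estimated scale. Sections \ref{sec:bias} and \ref{sec:bp} treat the maximum bias and the breakdown point, and Section \ref{sec:multi} treats several regressors. The proofs are in the Appendix.

\section{Isotonic Voting Estimators}\label{sec:est}

Throughout, $u$ is a N$(0,1)$ variable with distribution function $\Phi$. We write $\mu_j=\mu(t_j)$ and $[z]_p^q=\max\{p,\min(z,q)\}$. The total variation distance between N$(0,1)$ and N$(b,1)$, for $b\ge0$, is $\tau(b)=2\Phi(b/2)-1$.

For $\kappa>0$, let $\mathcal F_\kappa$ be the class of non-decreasing functions $f$ such that $\sup f-\inf f\le\kappa$ and $\E e^{f(u)}\le1$. For $b\geq 0$ define
\[
c_\kappa(b)=\sup_{f\in\mathcal F_\kappa}\E f(u+b).
\]
Lemma \ref{lem:c} in the Appendix shows that
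\begin{equation}
c_\kappa(b)=\min_R\big\{\KL(R,\mathrm N(0,1))+\kappa\,\TV(R,\mathrm N(b,1))\big\}, \label{dual}
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. Thus $c_\kappa(b)$ is the cost per observation of imitating a shift $b$, partly by chance and partly by outliers that cost $\kappa$ each. For a vector $\mathbf b=(b_j)$ of non-negative shifts put
\[
J(\mathbf b;m)=\sup_{\kappa>0}\Big\{\sum_jc_\kappa(b_j)-\kappa m\Big\}.
\]
By the same lemma,
\begin{equation}
J(\mathbf b;0)=\tfrac12\sum_jb_j^2,\qquad J(\mathbf b;m)=0\ \text{ if and only if }\ m\ge\sum_j\tau(b_j). \label{ends}
\end{equation}

The construction rests on the following lemma, in which the two shifts and the two costs are unrelated.

\begin{lemma}\label{lem:key}
For all $a,b,\kappa,\kappa'>0$ there exist $f\in\mathcal F_\kappa$ and $g\in\mathcal F_{\kappa'}$ such that
\[
\frac{f(b+x)}{c_\kappa(b)}+\frac{g(a-x)}{c_{\kappa'}(a)}=1\quad\text{for every }x\in\mathbb R.
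\]
\end{lemma}

For $z\in\mathbb R^N$ define, with scalars added coordinatewise,
\[
\Lambda_\kappa(z)=\sup_{f\in\mathcal F_\kappa}\sum_{j=1}^Nf(z_j),\qquad
\lambda(z)=\min\Big\{1,\ \inf_{b,\kappa>0}\frac{\Lambda_\kappa(z+b)}{Nc_\kappa(b)}\Big\}.
\]
Both are non-negative and non-decreasing in each coordinate. Summing the identity of Lemma \ref{lem:key} over the coordinates gives $\lambda(z)+\lambda(-z)\ge1$. Fix $0<\eta\le1/10$ and define the \emph{vote} of $z$ by
\[
w(z)=\left[\frac12+\frac{\lambda(z)-\lambda(-z)}{2(1-2\eta)}\right]_0^1 .
\]
Then $w$ is non-decreasing and $w(z)+w(-z)=1$. Since $\lambda(z)-\lambda(-z)\le2\lambda(z)-1$, we have
\begin{equation}
(1-2\eta)Nc_\kappa(b)\,w(z)\le\big(\Lambda_\kappa(z+b)-\eta Nc_\kappa(b)\big)_+\quad\text{for all }b,\kappa>0. \label{vote}
\end{equation}
Every $f\in\mathcal F_\kappa$ satisfies
\begin{equation}
f(x)\le-\log(1-\Phi(x)), \label{env}
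\end{equation}
so $w(z-y)$ decreases from 1 to 0 as $y$ runs over $\mathbb R$.

Let $r_0=0$ and $r_{k+1}=r_k+1+\lfloor\eta r_k\rfloor$. The \emph{blocks} around an index $i$ are
\[
I_0(i)=\{i\},\qquad I_{\pm k}(i)=\{i\pm j:\ r_{k-1}<j\le r_k\},\quad k\ge1,
\]
and $N_k$ is the size of $I_k(i)$. We keep only the blocks contained in $\{1,\dots,n\}$, and call $n_i^+$ the total size of those with $k\ge1$. If the trend crosses $y$ at $i$, about $n_i^+$ observations should vote for a value above $y$. Accordingly we put
\begin{equation}
\tilde\mu_i=\sup\Big\{y:\ \sum_kN_k\,w(x_{I_k(i)}-y)\ge n_i^++\tfrac12\Big\}. \label{pre}
\end{equation}
The \emph{isotonic voting estimator} is
\begin{equation}
\hat\mu_i=\max_{s\le i}\ \min_{v\ge i}\ \med(\tilde\mu_s,\dots,\tilde\mu_v). \label{est}
\end{equation}
It is non-decreasing in $i$ and in each response, and it is translation equivariant. Its only tuning constant is $\eta$.

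\section{Finite Sample Error Probabilities}\label{sec:fs}

Our main result is the following.

\begin{theorem}\label{th:up}
There is a constant $C(\eta)$ with the following property. Let $\mu_1\le\dots\le\mu_n$, $1\le i<i+L\le n$ and $y\in\mathbb R$. Let $b_1\ge\dots\ge b_L>0$ satisfy $\mu_{i+j}\le y-b_j$, and put $\Delta=Lb_1^2/\sum_jb_j^2$. Then for every $m\ge0$,
\[
\P\big(\hat\mu_i^{[m]}>y\big)\le(2\Delta)^{C(\eta)}\exp\Big\{-(1-7\eta)\,J\Big(\mathbf b;\frac m{1-7\eta}\Big)\Big\}.
\]
If instead $1\le i-L<i\le n$ and $\mu_{i-j}\ge y+b_j$, the same bound holds for the probability that $\hat\mu_i(x')<y$ for some $x'\in\mathcal V_m(x)$.
\end{theorem}

The natural choice of $\mathbf b$ consists of the positive values of $y-\mu_{i+j}$. We always have $\Delta\le n$, and $\Delta$ is bounded in all the applications below. The next theorem gives a bound in the opposite direction for any estimator.

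\begin{theorem}\label{th:low}
Let $\mu$ and $\nu$ be mean vectors with $b_j=\nu_j-\mu_j\ge0$, and let $T$ be any statistic with $\P_\nu(T>y)\ge1/2$. Then for all $m\ge0$ and $\zeta>0$,
\[
\P_\mu\big(T^{[m]}>y\big)\ge\frac{e^{-4/\zeta}}4\exp\Big\{-(1+\zeta)\,J\Big(\mathbf b;\frac{(m-4/\zeta)_+}{1+\zeta}\Big)\Big\}.
\]
\end{theorem}

To compare the two bounds, obtain $\nu$ by raising $\mu$ to a level slightly above $y$, starting slightly to the left of $i$. The vectors $\mathbf b$ are then nearly the same, and all that is asked of $T$ is that it work on clean data with the monotone trend $\nu$.

\section{Asymptotic Optimality}\label{sec:as}

Let $H_n$ be the empirical distribution function of the $t_j\in[0,1]$, and let $0<t_0<1$. We use the following assumptions.

\begin{description}
\item[A1] $\sup_t|H_n(t)-H(t)|=o(n^{-1/3})$, where $H$ is a continuous distribution function that has a continuous derivative $h$ near $t_0$, and $h(t_0)>0$.
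\item[A2] The trend $\mu$ is non-decreasing and Lipschitz on $[0,1]$.
\item[A3] The derivative $\mu'(t_0)$ exists and is positive.
\end{description}

Fix a sequence $\omega_n=o(n)$ that tends to infinity as slowly as we please, and put $\gamma_n=(\omega_n/n)^{1/3}$. Take $\eta=\eta_n\to0$ so slowly that $C(\eta_n)=o(\omega_n)$. Let $\hat\mu_n(t)=\hat\mu_i$ with $i=\max\{1,nH_n(t)\}$, let $\bar\mu_n(t)$ be the L$_2$ isotonic estimator, and define
\begin{equation}
\mu_n^*(t)=\med\{\hat\mu_n(t)-\gamma_n,\ \bar\mu_n(t),\ \hat\mu_n(t)+\gamma_n\}. \label{star}
\end{equation}
This estimator has the same monotonicity and equivariance properties as $\hat\mu_n$. We write $T_n^*=\mu_n^*(t_0)$.

We call a sequence of estimators $T_n$ \emph{consistent} if, on clean data, $T_n\to\nu(t_0)$ in probability for every trend $\nu$ satisfying A2. We call it \emph{$\delta_n$-consistent} if $(T_n-\nu(t_0))/\delta_n\to0$ in probability, uniformly over every set of such trends with bounded Lipschitz constants. For $t\ge t_0$ let
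\[
b_\delta(t)=\big(\mu(t_0)+\delta-\mu(t)\big)_+ .
\]

\begin{theorem}\label{th:ld}
Assume A1 and A2. Then $T_n^*$ is consistent, and for all $\delta>0$ and $\varepsilon\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\P\big(T_n^{*[n\varepsilon]}>\mu(t_0)+\delta\big)
=\sup_{\kappa>0}\Big\{\int_{t_0}^1c_\kappa(b_\delta(t))\,dH(t)-\kappa\varepsilon\Big\}.
\]
For any consistent $T_n$, the corresponding upper limit is at most the right-hand side.
\end{theorem}

The same is true for small errors and few outliers. Let $\rho_k$ be Huber's loss, equal to $z^2/2$ for $|z|\le k$ and to $k|z|-k^2/2$ otherwise. With $V$ uniform on $[0,1]$ and independent of $u$, put
\[
\mathcal I(\xi)=\sup_{k>0}\{\E\rho_k(Vu)-2k\xi\}.
\]

\begin{theorem}\label{th:md}
Assume A1--A3.

(i) On clean data $\P(T_n^*=\bar\mu_n(t_0))\to1$. Hence $T_n^*$ has the same limiting distribution as the L$_2$ isotonic estimator.

(ii) Let $\delta_n\to0$, $\delta_n/\gamma_n\to\infty$ and $m_n\mu'(t_0)/(nh(t_0)\delta_n^2)\to\xi\in[0,\infty)$. Then $T_n^*$ is $\delta_n$-consistent and
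\[
\lim_{n\to\infty}-\frac{\mu'(t_0)}{nh(t_0)\delta_n^3}\log\P\big(T_n^{*[m_n]}>\mu(t_0)+\delta_n\big)=\mathcal I(\xi).
\]
For any $\delta_n$-consistent $T_n$, the corresponding upper limit is at most $\mathcal I(\xi)$.
\end{theorem}

The mirror images of both theorems hold for underestimation, with the same $T_n^*$.

\begin{remark}
We have $\mathcal I(0)=1/6$, which agrees with the tail of the limiting distribution of the L$_2$ estimator (Groeneboom, 1989). The step (\ref{star}) serves only to obtain part (i), and the same device would work in the location model. The exponents are due to $\hat\mu_n$.
\end{remark}

\begin{remark}
Part (ii) has no analogue in the location model $x_j=\theta+u_j$. Let $\delta=\delta_n\to0$ with $n\delta^2\to\infty$. Suppose that $T$ is translation equivariant and as resistant as the median, in the sense that $\P_0(T^{[m]}\le\delta)\ge1/2$ for some $m\sim n\delta/\sqrt{2\pi}$. If $T^{[m]}(x')\le\delta$ for some $x'\in\mathcal V_m(x)$, then $T(x)\le\delta$. The mirror image of Theorem \ref{th:low} and formula (\ref{huber}) below therefore give
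\[
\P_0(T\le-\delta)=\P_{2\delta}(T\le\delta)\ge e^{-(s+o(1))n\delta^2},\qquad s=\max_{k\geq 0}\E\{\rho_k(2u)-k|u|\}.
\]
Since $\rho_k(2u)<u^2/2+k|u|$ almost surely, $s$ is strictly less than the exponent $1/2$ of the sample mean.
\end{remark}

\section{Voting Estimators with an Estimated Scale}\label{sec:scale}

When $\sigma_0$ is unknown we estimate it from differences of neighboring responses, as in Ghement, Ruiz and Zamar (2008). Let
\[
\hat\sigma_n=\frac{\med_{j\le n/2}|x_{2j}-x_{2j-1}|}{\sqrt2\,\Phi^{-1}(3/4)},
\]
with any positive value substituted if this is zero. It is computed from the contaminated sample.

\begin{theorem}\label{th:scale}
Assume A1--A3, and measure the trend and the estimation error in units of $\sigma_0$. Then Theorem \ref{th:md} holds for the estimator $\hat\sigma_nT_n^*(x/\hat\sigma_n)$.
\end{theorem}

\section{Maximum Bias}\label{sec:bias}

Define the maximum upward bias of $T=(T_n)$ by
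\[
B(T,\varepsilon)=\inf\big\{\delta>0:\ \P\big(T_n^{[n\varepsilon]}>\mu(t_0)+\delta\big)\to0\big\},
\]
and the maximum downward bias symmetrically.

\begin{theorem}\label{th:bias}
Assume A1 and A2. For every $\varepsilon\ge0$ and every consistent $T$,
\[
B(T,\varepsilon)\ge B(T^*,\varepsilon)=\inf\Big\{\delta>0:\ \int_{t_0}^1\tau(b_\delta(t))\,dH(t)>\varepsilon\Big\}.
\]
The symmetric statement holds for the downward bias.
\end{theorem}

Thus $T^*$ minimizes the whole bias curve at each trend separately. Under A3 the integral is asymptotic to $h(t_0)\delta^2/(2\sqrt{2\pi}\mu'(t_0))$ as $\delta\to0$, so
\[
\lim_{\varepsilon\to0}\frac{B(T^*,\varepsilon)^2}{\varepsilon}=\frac{2\sqrt{2\pi}\,\mu'(t_0)}{h(t_0)}.
\]
The order $\varepsilon^{1/2}$ found by \'Alvarez and Yohai (2011) is therefore unavoidable. The constant is twice the infimum over $\psi$ of the supremum of their influence function, an infimum which corresponds to the L$_1$ estimator. The factor two appears because their contamination adds observations, while a replacement also removes one.

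\section{Breakdown Point}\label{sec:bp}

Let $\varepsilon^*(T)$ be the infimum of the $\varepsilon$ for which one of the two maximum biases is infinite. Since $\tau(b)\uparrow1$ as $b\to\infty$, Theorem \ref{th:bias} gives, for every consistent $T$,
\[
\varepsilon^*(T)\le\varepsilon^*(T^*)=\min\{H(t_0),1-H(t_0)\}.
\]
At the median of the design this equals $1/2$.

Under the same contamination an isotonic M-estimator with an odd, bounded, monotone $\psi$ reaches at most half of this value. Indeed, send the first $\lfloor(n-i+1)/2\rfloor+1$ of the responses $x_i,\dots,x_n$ to $+\infty$. They form a majority of every interval that starts at $i$, so by the max-min formula the estimate at $t_i$ diverges. The same argument applies on the left.

\section{Several Regressors}\label{sec:multi}

Let the observations be indexed by a rectangular grid of $n\ge2$ points in $\mathbb Z^d$, and let $\mu$ be non-decreasing in each coordinate. As blocks around $i$ take $\{i\}$ and the products $I_{k_1}(i_1)\times\dots\times I_{k_d}(i_d)$ contained in the grid whose indices $k_l$ are all positive or all negative. Define $\tilde\mu_i$ by (\ref{pre}), where $n_i^+$ is the total size of the blocks with positive indices, and put $\hat\mu_i=\max_{s\le i}\tilde\mu_s$.

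\begin{theorem}\label{th:multi}
Let $\eta'=(d+4)\eta<1$. Let $\mathbf b$ consist of the values $(y-\mu_j)_+$ at the points $j$ that exceed $i$ in every coordinate. There is a constant $C(\eta,d)$ such that for all $\mu,i,y$ and $m$,
\[
\P\big(\hat\mu_i^{[m]}>y\big)\le\exp\Big\{C(\eta,d)(\log n)^d-(1-\eta')\,J\Big(\mathbf b;\frac m{1-\eta'}\Big)\Big\}.
\]
The symmetric bound holds for underestimation.
\end{theorem}

Theorem \ref{th:low} does not involve the ordering. It supplies the corresponding lower bound when $\nu$ is obtained by raising $\mu$ on an upper orthant.

\begin{remark}
The results have the following limits. Only the responses are contaminated, and Theorems \ref{th:ld} and \ref{th:bias} assume a known scale. The central model is normal. Other error distributions are treated as contamination, and we do not claim consistency under every symmetric distribution, which the M-estimators do have. Finally, the constant $C(\eta)$ given by the proof is very large, and we have not studied the estimator numerically.
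\end{remark}

\section{Appendix}

\subsection{Properties of $c_\kappa$}

\begin{lemma}\label{lem:c}
Let $b,\kappa>0$, $P=\mathrm N(0,1)$, $Q=\mathrm N(b,1)$ and $\ell(x)=bx-b^2/2$. There are unique $\alpha,\beta>0$ with $\alpha+\beta=\kappa$ such that $f^*=[\ell]_{-\alpha}^\beta$ satisfies $\E_Pe^{f^*}=1$. They are continuous in $\kappa$, and the following statements hold.

(i) $c_\kappa(b)=\E_Qf^*$, and (\ref{dual}) holds with minimizer $dR=e^{f^*}dP$.

(ii) $[s\ell]_{-\alpha}^\beta\in\mathcal F_\kappa$ for $0<s\le1$.

(iii) $\beta\Phi(b/2)-\alpha\Phi(-b/2)\ge c_\kappa(b)$.

(iv) $c_\kappa(b)\le b^2/2$, and $c_\kappa(b)/\kappa\uparrow\tau(b)$ as $\kappa\downarrow0$. If $z>0$ and $\kappa\ge2zb+b^2$, then $c_\kappa(b)\ge\P(|u|\le z)\,b^2/2$.

(v) $0\le c_\kappa(b)-c_\kappa(a)\le b(b-a)$ for $0\le a\le b$, and
\begin{equation}
\frac14\min\Big\{1,\frac\kappa{2b+b^2}\Big\}\le\frac{c_\kappa(b)}{b^2}\le2\min\Big\{1,\frac\kappa{2b+b^2}\Big\}. \label{order}
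\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
The quantity $\E_P\exp[\ell]_{\beta-\kappa}^\beta$ is jointly continuous and strictly increasing in $\beta$. It is below 1 at $\beta=0$ and above 1 at $\beta=\kappa$. This gives existence, uniqueness and continuity.

The density $p$ of $\ell$ under $P$ satisfies $p(-z)=e^zp(z)$. Hence, for arbitrary $\alpha,\beta>0$,
\[
\E_P\exp[s\ell]_{-\alpha}^\beta-1=\int_0^\infty D_s\,p,\qquad D_s(z)=e^{\min(sz,\beta)}-1-e^z\big(1-e^{-\min(sz,\alpha)}\big).
\]
If $\beta\le\alpha$, then $D_1\le0$, with strict inequality for large $z$. It follows that $[\ell]_{-\kappa/2}^{\kappa/2}\in\mathcal F_\kappa$, and that the pair in the lemma has $\alpha<\beta$.

(i) For $f\in\mathcal F_\kappa$ and any distribution $R'$, the entropy inequality gives
\[
\E_Qf\le\E_{R'}f+\kappa\TV(R',Q)\le\KL(R',P)+\kappa\TV(R',Q).
\]
Equality holds for $f^*$ and $R$, because $Q-R$ is positive only where $f^*=\beta$ and negative only where $f^*=-\alpha$.

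(ii) The function $D_1$ vanishes on $[0,\alpha]$, is positive on $(\alpha,\beta]$ and decreases afterwards. Since $\int_0^\infty D_1p=0$, we have $\int_x^\infty D_1p\le0$ for all $x\ge0$. For $z\le\alpha/s$ we have $D_s(z)=(1-e^{-sz})(e^{sz}-e^z)\le0$, and for $z>\alpha/s$ we have $D_s(z)\le D_1(z)$. Hence $\int_0^\infty D_sp\le0$.

(iii) The density $q$ of $\ell$ under $Q$ satisfies $q(z)\ge q(-z)$ for $z>0$, and $Q(\ell>0)=\Phi(b/2)$. The difference between the two sides is
\[
\int_0^\infty\{(\beta-z)_+q(z)-(\alpha-z)_+q(-z)\}\,dz\ge0 .
\]

(iv) Taking $Q$ and $P$ in (\ref{dual}) gives $c_\kappa(b)\le\min\{b^2/2,\kappa\tau(b)\}$. Formula (\ref{dual}) also shows that $c_\kappa(b)/\kappa$ is non-increasing in $\kappa$ and at least $\TV(R,Q)$. This distance tends to $\tau(b)$ as $\kappa\to0$, because $|f^*|\le\kappa$. For the last claim, use
\[
c_\kappa(b)\ge\E[bu+b^2/2]_{-\kappa/2}^{\kappa/2}=\int_0^{b^2/2}\P(|bu+s|<\kappa/2)\,ds .
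\]

(v) The first claim holds because the members of $\mathcal F_\kappa$ are non-decreasing and $f^*$ has Lipschitz constant $b$. The lower bound in (\ref{order}) follows from (iv) with $z=1$ and the monotonicity of $c_\kappa(b)/\kappa$. The upper bound follows from (iv) and $\tau(b)\le\min(1,b/2)\le2b/(2+b)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:key}}

Put $c=c_\kappa(b)$ and $c'=c_{\kappa'}(a)$. Changing $x$ to $-x$ exchanges the two terms, so we may assume that $\kappa/c\le\kappa'/c'$. In the notation of Lemma \ref{lem:c}, define
\[
s=\min\Big\{1,\frac{2c}{ab}\Big\},\quad f=[s\ell]_{-\alpha}^\beta,\quad\varphi(x)=\frac{f(b+x)}c,\quad g(z)=c'\{1-\varphi(a-z)\}.
\]
The required identity holds, and $f\in\mathcal F_\kappa$ by Lemma \ref{lem:c}(ii). The function $g$ is non-decreasing with oscillation $c'\kappa/c\le\kappa'$. It remains to show that $\E e^{g(u)}\le1$. Since $c'\le a^2/2$, by Jensen's inequality and the symmetry of $u$ it suffices to prove
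\begin{equation}
\E\exp\Big\{\frac{a^2}2\big(1-\varphi(a+u)\big)\Big\}\le1. \label{goal}
\end{equation}

Suppose first that $s=1$. Then $F=a^2\varphi/2$ satisfies $\E F(u)=a^2/2$ and has Lipschitz constant $a^2b/(2c)\le a$. By a change of measure, the left side of (\ref{goal}) equals $\E e^{au-F(u)}$. Both $F(x)$ and $ax-F(x)$ are non-decreasing. Chebyshev's association inequality and Jensen's inequality give
\[
\E e^{au-F(u)}\,\E e^{F(u)}\le\E e^{au}=e^{a^2/2}\le\E e^{F(u)},
\]
which proves (\ref{goal}).

Suppose now that $s<1$. Then $\varphi(x)=[(2x+b)/a]_{-\alpha/c}^{\beta/c}$, and the exponent in (\ref{goal}) is $-[aY]_{-p}^q$, where
\[
Y=u+\frac{a+b}2,\qquad p=\frac{a^2(\alpha+c)}{2c},\qquad q=\frac{a^2(\beta-c)}{2c}.
\]
Lemma \ref{lem:c}(iii) says that $q\ge rp$, with $r=\Phi(-b/2)/\Phi(b/2)\in(0,1)$. One minus the left side of (\ref{goal}) is a positive multiple of
\begin{equation}
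\int_0^\infty\Big\{\big(1-e^{-\min(ay,q)}\big)e^{(a+b)y/2}-\big(e^{\min(ay,p)}-1\big)e^{-(a+b)y/2}\Big\}e^{-y^2/2}dy. \label{fold}
\end{equation}
Let $W(y)=1-e^{-\min(ay,p)}$. Since $\min(ay,q)\ge r\min(ay,p)$, concavity gives $1-e^{-\min(ay,q)}\ge rW(y)$. Also $e^{\min(ay,p)}-1\le e^{ay}W(y)$. So (\ref{fold}) is at least
\[
\int_0^\infty W(y)e^{ay/2}\big(re^{by/2}-e^{-by/2}\big)e^{-y^2/2}dy .
\]
The factor in parentheses changes sign once, from negative to positive. Its integral against $e^{-y^2/2}$ is a multiple of $r\Phi(b/2)-\Phi(-b/2)=0$. As $W(y)e^{ay/2}$ is increasing, the last integral is non-negative. \hfill$\square$

\subsection{Proof of Theorem \ref{th:up}}

We first bound the contribution of one block.

\begin{lemma}\label{lem:mgf}
For each $K>0$ there is $C_1=C_1(\eta,K)$ such that, whenever $N\ge1$, $c>0$ and $\kappa^2\le Kc(1+c)$, the variable $\Lambda=\Lambda_\kappa(u_1,\dots,u_N)$ satisfies
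\[
\E\exp\{(1-\eta)(\Lambda-\eta Nc)_+\}\le1+C_1e^{-\eta Nc/4}.
\]
\end{lemma}

\noindent\textbf{Proof.}
It suffices to show that $\E e^{(1-\eta)\Lambda}\le C_1e^{\eta Nc/2}$. By (\ref{env}), $\Lambda$ is at most a sum of $N$ independent standard exponential variables, so $\E e^{(1-\eta)\Lambda}\le\eta^{-N}$. This settles the case $c\ge c_0=(2/\eta)\log(1/\eta)$.

Let $c<c_0$ and $\theta=\kappa^2/(2\eta)$. Then $\theta\le K(1+c_0)c/(2\eta)$, so there is an integer $M\ge2$, depending only on $\eta$ and $K$, such that $e^\theta-1\le Mc$. Divide $\mathbb R$ into $M$ intervals of normal probability $1/M$. Let $n_k$ be the number of $u_j$ in the $k$th interval, and let $G=\sum_kn_k\log(Mn_k/N)$. Theorem I.3 of Agrawal (2020) states that $\E e^{sG}\le(1-s)^{-(M-1)}$ for $0\le s<1$. By the entropy inequality, for all real $g_1,\dots,g_M$,
\begin{equation}
\sum_kn_kg_k\le G+N\log\Big(\frac1M\sum_ke^{g_k}\Big). \label{ent}
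\end{equation}

Given $f\in\mathcal F_\kappa$, let $g_k$ be the conditional mean of $f(u)$ on the $k$th interval. Jensen's inequality and (\ref{ent}) give $\sum_kn_kg_k\le G$. Let $D_k$ be $n_k$ times the Kolmogorov distance between the empirical and the conditional distributions on that interval, with $D_k=0$ if $n_k=0$. Since $f$ is monotone, the sum of $f(u_j)-g_k$ over the interval is at most $D_k$ times the oscillation of $f$ there. These oscillations add up to at most $\kappa$, so
\[
\Lambda\le G+\kappa\max_kD_k .
\]

Conditionally on the counts, $\P(D_k^2>zn_k)\le2e^{-2z}$ (Massart, 1990), and thus $\E e^{D_k^2/n_k}\le3$ when $n_k>0$. Since $\kappa D_k\le\kappa^2n_k/4+D_k^2/n_k$, the conditional mean of $e^{\kappa\max D_k}$ is at most $3M\exp(\kappa^2\max_kn_k/4)$. Applying (\ref{ent}) with one $g_k$ equal to $\theta$ and the others equal to zero gives $\theta n_k\le G+Nc$, that is, $\kappa^2n_k/4\le\eta(G+Nc)/2$. Therefore
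\[
\E e^{(1-\eta)\Lambda}\le3Me^{\eta Nc/2}\,\E e^{(1-\eta/2)G}\le3M(2/\eta)^{M-1}e^{\eta Nc/2}.\qquad\square
\]

\noindent\textbf{Proof of Theorem \ref{th:up}.}
Fix $\kappa$, and put $A=\sum_jc_\kappa(b_j)$ and $\bar c=c_\kappa(b_1)$. We must bound the probability by $(2\Delta)^{C}\exp\{\kappa m-(1-7\eta)A\}$. Taking $C\ge2$, we may assume that $A\ge1$.

Note that $(1+\eta)r_k\le r_{k+1}\le(1+\eta)r_k+1$. For every non-increasing $g\ge0$ with finite support on the positive integers,
\begin{equation}
\sum_{k\ge1}N_kg(r_k)\ge(1-\eta)\sum_{j\ge1}g(j). \label{geo}
\end{equation}
Indeed, it is enough to consider the indicator of $\{1,\dots,l\}$. If $r_k\le l<r_{k+1}$, the left side is then $r_k\ge l/(1+\eta)$.

\emph{Step 1: an error requires many wrong votes.}
Let $k^*=\max\{k:r_k\le L\}$. Put $a_k=b_{r_k}$ for $1\le k\le k^*$, and $a_k=b_1$ for $k\le0$. For every $s\le i$ and $k\le k^*$, the trend is at most $y-a_k$ on $I_k(s)$.

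Suppose that $\tilde\mu_s(x')>y$ for some $s\le i$ and $x'\in\mathcal V_m(x)$. Let $w_k=w(x'_{I_k(s)}-y)$, with $w_k=0$ for blocks that were not kept. By (\ref{pre}), $\sum_kN_kw_k\ge n_s^+$. Since $w_k\le1$,
\[
\sum_{k\le0}N_kw_k\ge\sum_{k=1}^{k^*}N_k(1-w_k).
\]
Now $c_\kappa(a_k)=\bar c$ for $k\le0$, and $c_\kappa(a_k)\le\bar c$ otherwise. Multiplying by $\bar c$ and using (\ref{geo}), we get
\begin{equation}
\sum_{k\le k^*}N_kc_\kappa(a_k)w_k\ge\sum_{k=1}^{k^*}N_kc_\kappa(a_k)\ge(1-\eta)A. \label{bath}
\end{equation}
The terms with $k\ne0$ and $r_{|k|}\le\eta A/\bar c$ add up to at most $2\eta A$. Let $\mathcal K$ be the set of the remaining indices $k\le k^*$.

\emph{Step 2: wrong votes require noise or outliers.}
Let $z\ge1$ satisfy $\P(|u|\le z)=1-\eta$. Put $\kappa_k=\min(\kappa,2za_k+a_k^2)$ and $c_k=c_{\kappa_k}(a_k)$. By Lemma \ref{lem:c}(iv), $c_k\ge(1-\eta)c_\kappa(a_k)$. By (\ref{order}), $\kappa_k\le12zc_k/\min(a_k,1)$, while $\kappa_k\le3za_k$ if $a_k\le1$. Hence
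\begin{equation}
\kappa_k^2\le144z^2c_k(1+c_k). \label{trunc}
\end{equation}

Extend $(u_j)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and let
\[
Z_k(s)=\big(\Lambda_{\kappa_k}(u_{I_k(s)})-\eta N_kc_k\big)_+ .
\]
If $m_k$ responses of $I_k(s)$ were replaced, the others satisfy $x_j'-y+a_k\le u_j$. Applying (\ref{vote}) with $a_k$ and $\kappa_k$ therefore gives
\[
(1-2\eta)N_kc_kw_k\le Z_k(s)+\kappa m_k .
\]
We sum over $\mathcal K$ and use $(1-2\eta)(1-\eta)(1-3\eta)\ge1-6\eta$. It follows that the event
\[
E_s=\Big\{\sum_{k\in\mathcal K}Z_k(s)\ge(1-6\eta)A-\kappa m\Big\}
\]
occurs.

\emph{Step 3: the probability of $E_s$.}
For fixed $s$ the $Z_k(s)$ are independent. Markov's inequality, (\ref{trunc}) and Lemma \ref{lem:mgf} give
\[
\P(E_s)\le e^{\kappa m-(1-7\eta)A}\prod_{k\in\mathcal K}\big(1+C_1e^{-\eta N_kc_k/4}\big).
\]
By (\ref{order}), $c_\kappa(b_j)\ge\bar c\,b_j^2/(8b_1^2)$, so $L\bar c/A\le8\Delta$. Thus $\mathcal K$ has at most $2+\log(8\Delta/\eta)/\log(1+\eta)$ non-negative elements.

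For negative $k$ we have $N_k\ge\eta r_{|k|}/2$ and $c_k\ge\bar c/2$. Number the negative elements of $\mathcal K$ by $l=0,1,\dots$ in order of increasing $|k|$. Since $A\ge1$, the $l$th has $N_kc_k\ge\eta^2(1+\eta)^l/4$. The product over these elements is therefore bounded in terms of $\eta$ alone. The whole product is at most $(2\Delta)^{C}$, with $C$ depending only on $\eta$.

\emph{Step 4: passage to $\hat\mu_i$.}
If $\hat\mu_i(x')>y$, then by (\ref{est}) there is $s\le i$ such that at least half of $\tilde\mu_s(x'),\dots,\tilde\mu_i(x')$ exceed $y$. So at least half of $E_s,\dots,E_i$ occur. The indicators of the $E_s$, $s\in\mathbb Z$, form a stationary sequence. By the maximal ergodic inequality, the probability that such an $s$ exists is at most $2\P(E_i)$. This proves the first assertion.

For the second, note that $\tilde\mu_s(x')<y$ implies that $\sum_kN_kw(y-x'_{I_k(s)})$ exceeds the total size of the kept blocks with $k<0$. Also, $\hat\mu_i<y$ implies that $\med(\tilde\mu_i,\dots,\tilde\mu_v)<y$ for some $v\ge i$. The same proof then applies with the signs and the order of the indices reversed. \hfill$\square$

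\subsection{Proof of Theorem \ref{th:low}}

Let $R_j$ be the minimizer in (\ref{dual}) for $b_j$ and $\kappa$, translated by $\mu_j$, and let $R$ be the product of the $R_j$. For $\kappa=0$ take $R=\P_\mu$. Put $M(\kappa)=\sum_j\TV(R_j,\mathrm N(\nu_j,1))$ and $K=\KL(R,\P_\mu)$, so that
\[
K+\kappa M(\kappa)=\sum_jc_\kappa(b_j).
\]
By Lemma \ref{lem:c}, $M$ is continuous on $[0,\infty)$ and tends to zero at infinity. Suppose that
\begin{equation}
(1+\zeta)M(\kappa)+2/\zeta\le m. \label{budget}
\end{equation}
Couple $x\sim R$ with $x'\sim\P_\nu$ maximally and independently in each coordinate. The number of differing coordinates has mean $M$ and variance at most $M$, and (\ref{budget}) implies $m\ge M+\sqrt{8M}$. By Chebyshev's inequality, $x'\in\mathcal V_m(x)$ with probability at least $7/8$. Hence $R(T^{[m]}>y)\ge3/8$.

For $z\le\kappa$ we have $z^2e^z\le(2+\kappa)(ze^z-e^z+1)$, as is seen by comparing derivatives on each side of zero. Applying this to each $f^*$ shows that $\Gamma=\log(dR/d\P_\mu)$, whose mean under $R$ is $K$, has variance at most $(2+\kappa)K$. So, with $R$-probability at least $7/8$,
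\[
\Gamma\le K+\sqrt{8(2+\kappa)K}\le(1+\zeta)K+(4+2\kappa)/\zeta .
\]
A change of measure gives
\begin{equation}
\P_\mu(T^{[m]}>y)\ge\tfrac14\exp\{-(1+\zeta)K-(4+2\kappa)/\zeta\}. \label{com}
\end{equation}

Let $m>4/\zeta$. If (\ref{budget}) holds at $\kappa=0$, the theorem follows from (\ref{com}) with $K=0$. Otherwise choose $\kappa>0$ giving equality in (\ref{budget}). Then
\[
(1+\zeta)K+2\kappa/\zeta=(1+\zeta)\sum_jc_\kappa(b_j)-\kappa(m-4/\zeta),
\]
and the theorem follows again.

If $m\le4/\zeta$, take $R=\P_\nu$ and make no replacements. Now $K=J(\mathbf b;0)$ and $\Gamma$ has variance $2K$, so (\ref{com}) holds without the term $2\kappa$. \hfill$\square$

\subsection{Proofs of Theorems \ref{th:ld} and \ref{th:md}}

\emph{Consistency.}
Let $\nu$ be a non-decreasing trend with Lipschitz constant at most $K$, and let $\theta>0$. Apply Theorem \ref{th:up} with $y=\nu(t_0)+\theta\gamma_n$, taking $b_j=\theta\gamma_n/2$ for the design points in $(t_0,t_0+\theta\gamma_n/(2K)]$. By A1 their number is of order $n\gamma_n$, and $\Delta=1$. If $m=o(n\gamma_n^2)$, then (\ref{order}) with $\kappa=\gamma_n$ shows that the exponent is at least a positive multiple of $n\gamma_n^3=\omega_n$. The lower tail is treated in the same way. Since $C(\eta_n)=o(\omega_n)$,
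\begin{equation}
\sup_{x'\in\mathcal V_m(x)}|\hat\mu_n(t_0;x')-\nu(t_0)|=o_P(\gamma_n)\quad\text{if }m=o(n\gamma_n^2), \label{cons}
\end{equation}
uniformly in $\nu$. Moreover $|T_n^*-\hat\mu_n(t_0)|\le\gamma_n$ for every sample. This proves both consistency claims. It also proves Theorem \ref{th:md}(i), because $\bar\mu_n(t_0)-\mu(t_0)=O_P(n^{-1/3})=o_P(\gamma_n)$ (Wright, 1981).

\emph{The limit of $J$.}
The function $c_\kappa(b_\delta(t))$ is monotone in $t$ and bounded by $\delta^2/2$. By A1, uniformly in $\kappa$,
\begin{equation}
\sum_{t_j>t_0}c_\kappa(b_\delta(t_j))=n\int_{t_0}^1c_\kappa(b_\delta)\,dH+o(n^{2/3}\delta^2). \label{riem}
\end{equation}
This is all we need for fixed $\delta$. For $\delta\to0$ we claim that
\begin{equation}
\delta^{-2}c_{2k\delta}(v\delta)\to\E\rho_k(vu)\qquad(k>0,\ v\ge0). \label{huber}
\end{equation}
Indeed, $c_{2k\delta}(v\delta)$ is the supremum, over non-decreasing $g$ with $|g|\le k$, of
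\[
\delta\,\E g(u+v\delta)-\log\E e^{\delta g(u)}=\delta^2\big\{v\,\E ug(u)-\tfrac12\operatorname{var}g(u)\big\}+O(\delta^3),
\]
where the remainder is uniform in $g$. Replacing $g$ by its odd part does not decrease the expression in braces. Pointwise maximization then gives $g(u)=[vu]_{-k}^k$, and (\ref{huber}) follows.

Substitute $t=t_0+\delta s/\mu'(t_0)$ in (\ref{riem}). By A3, $b_\delta(t)/\delta\to(1-s)_+$, and for small $\delta$ this function vanishes on $s>2$. By (\ref{huber}), Lemma \ref{lem:c}(v) and dominated convergence, the sum (\ref{riem}) with $\delta=\delta_n$ and $\kappa=2k\delta_n$ equals
\[
\frac{nh(t_0)\delta_n^3}{\mu'(t_0)}\{\E\rho_k(Vu)+o(1)\}.
\]
This also holds for $k=\infty$, with $c_\infty(b)=\rho_\infty(b)=b^2/2$. The sums are monotone in $k$ and the limit is continuous on $[0,\infty]$, so the convergence is uniform in $k$.

The limiting exponents in the two theorems are finite suprema of affine functions of $\varepsilon$ or $\xi$. They are therefore continuous on $[0,\infty)$, and in each case the normalized $J$ converges to the stated exponent.

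\emph{Upper bound for the probability.}
Apply Theorem \ref{th:up} with $y=\mu(t_0)+\delta-\gamma_n$ and the positive values of $y-\mu_{i+j}$. By Lemma \ref{lem:c}(v), the shift $\gamma_n=o(\delta)$ does not alter the limit of $J$. In both cases $\Delta$ is bounded, so the logarithm of $(2\Delta)^{C(\eta_n)}$ is $o(\omega_n)$ and is negligible.

\emph{Lower bound for the probability.}
For small $\theta>0$ let
\begin{equation}
\nu(t)=\max\{\mu(t),\ \mu(t_0)+(1+\theta)\delta-(t_0-t)_+/\theta\}. \label{alt}
\end{equation}
This trend is non-decreasing, with Lipschitz constant at most $1/\theta$. If $T_n$ is consistent, or $\delta_n$-consistent when $\delta=\delta_n$, then $\P_\nu(T_n>\mu(t_0)+\delta)\to1$.

To the right of $t_0$ we have $\nu-\mu=b_{(1+\theta)\delta}$. To the left, $\nu-\mu$ is at most $2\delta$ and vanishes outside an interval of length $O(\theta\delta)$. By Lemma \ref{lem:c}(v), for large $n$ the sum $\sum_jc_\kappa(\nu_j-\mu_j)$ differs from (\ref{riem}) by $O(\theta n)$ when $\delta$ is fixed and by $O(\theta n\delta_n^3)$ when $\delta=\delta_n$, uniformly in $\kappa$. Apply Theorem \ref{th:low}, let $n\to\infty$, and then let $\theta,\zeta\to0$. This gives the bound for every such $T_n$, including $T_n^*$. \hfill$\square$

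\subsection{Proof of Theorem \ref{th:scale}}

By equivariance take $\sigma_0=1$. Write $\delta=\delta_n$, $m=m_n$ and $y=\mu(t_0)+\delta$.

The replacements change the empirical distribution function of the $|x_{2j}-x_{2j-1}|$ by $O(\delta^2)$. Without replacements its mean is within $O(1/n)$ of the distribution function of $\sqrt2|u|$, because $\sum_j(\mu_{2j}-\mu_{2j-1})$ is bounded. By Hoeffding's inequality there is $c>0$ such that, for large $n$,
\[
|1/\hat\sigma_n(x')-1|\le\delta^{4/3}\quad\text{for all }x'\in\mathcal V_m(x),
\]
except with probability at most $2\exp(-cn\delta^{8/3})$. By the binomial tail bound, at most $n\delta^{5/2}$ of the $|u_j|$ exceed $\delta^{-1/4}$, except with probability at most $\exp(-n\delta^{5/2})$. Both exceptional probabilities are $o(\exp(-Kn\delta^3))$ for every $K$.

Outside these events, all but $m+n\delta^{5/2}$ indices satisfy
\[
\Big|\frac{x_j'-y}{\hat\sigma_n(x')}-(x_j-y)\Big|\le\delta^{4/3}\big(\delta^{-1/4}+O(1)\big)=o(\delta).
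\]
Since $T_n^*$ is translation equivariant and non-decreasing in each response, the inequality $\hat\sigma_nT_n^*(x'/\hat\sigma_n)>y$ implies that $T_n^{*[m+n\delta^{5/2}]}(x)>y-o(\delta)$. As $n\delta^{5/2}=o(n\delta^2)$, Theorem \ref{th:md}(ii) gives the required upper bound for the probability.

The same comparison applies to both tails of $\hat\mu_n(t_0)$, with $m=0$ and $\delta=\theta\gamma_n$ for any $\theta>0$, uniformly over trends $\nu$ with bounded Lipschitz constants. With (\ref{cons}) it gives $\hat\sigma_n\hat\mu_n(t_0;x/\hat\sigma_n)-\nu(t_0)=o_P(\gamma_n)$. Part (i) follows because $\bar\mu_n$ is scale equivariant. We also obtain $\delta_n$-consistency, and hence the lower bound for the probability. \hfill$\square$

\subsection{Proof of Theorem \ref{th:bias}}

Let $B_0$ be the infimum in the statement. The function $\delta\mapsto\int_{t_0}^1\tau(b_\delta)\,dH$ is strictly increasing. If $\delta>B_0$, its value exceeds $\varepsilon$. By Lemma \ref{lem:c}(iv) and monotone convergence, the exponent in Theorem \ref{th:ld} is then positive. Thus $B(T^*,\varepsilon)\le B_0$.

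If $0<\delta<B_0$, its value is less than $\varepsilon$. For small $\theta$ and $\zeta$ and all large $n$, the trend (\ref{alt}) then satisfies
\[
\sum_j\tau(\nu_j-\mu_j)\le\frac{n\varepsilon-4/\zeta}{1+\zeta}.
\]
By (\ref{ends}) and Theorem \ref{th:low}, every consistent $T$ eventually has $\P(T_n^{[n\varepsilon]}>\mu(t_0)+\delta)\ge e^{-4/\zeta}/4$. Hence $B(T,\varepsilon)\ge B_0$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:multi}}

We follow the proof of Theorem \ref{th:up}, assuming as we may that $\mathbf b\ne0$. Fix $\kappa$ and $s\le i$, and let $A=\sum_jc_\kappa(b_j)$. To a block with positive indices assign the value of $\mathbf b$ at $i+(r_{k_1},\dots,r_{k_d})$. If this point is outside the grid or the value is zero, treat the block like those with $k>k^*$. To the other blocks assign $\max_jb_j$. These values play the role of the $a_k$.

Using (\ref{geo}) in each coordinate, we obtain (\ref{bath}) with $(1-\eta)^dA$ on the right. We discard no small blocks. There are $O((\log n)^d)$ blocks, and each contributes a factor of at most $1+C_1$ in Step 3. Steps 2 and 3 thus give
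\[
\P\big(\tilde\mu_s^{[m]}>y\big)\le\exp\{O((\log n)^d)+\kappa m-(1-(d+4)\eta)A\}.
\]
A union bound over $s\le i$ proves the first assertion. The second follows from the symmetric bound for $\tilde\mu_i$, since $\hat\mu_i\ge\tilde\mu_i$. \hfill$\square$

\bigskip
\noindent{\Large\textbf{References}}
\bigskip

\noindent Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory}, \textbf{66}, 6297--6302.

\noindent \'Alvarez, E.E. and Yohai, V.J. (2011). M-estimators for isotonic regression. arXiv:1105.5065.

\noindent Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a}, \textbf{22}, 229--252.

\noindent Birg\'e, L. (1987). On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.}, \textbf{15}, 1013--1022.

\noindent Brunk, H.D. (1970). Estimation of isotonic regression. In \emph{Nonparametric Techniques in Statistical Inference}, 177--195. Cambridge Univ. Press.

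\noindent Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. \emph{Bernoulli}, \textbf{17}, 714--735.

\noindent Chan, G., Van Parys, B.P.G. and Bennouna, A. (2024). From distributional robustness to robust statistics: a confidence sets perspective. arXiv:2410.14008.

\noindent Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. \emph{Biometrika}, \textbf{96}, 559--575.

\noindent Dette, H., Neumeyer, N. and Pilz, K.F. (2006). A simple nonparametric estimator of a strictly monotone regression function. \emph{Bernoulli}, \textbf{12}, 469--490.

\noindent Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, \textbf{16}, 552--586.

\noindent Du, S.S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

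\noindent Ghement, I.R., Ruiz, M. and Zamar, R.H. (2008). Robust estimation of error scale in nonparametric regression models. \emph{J. Statist. Plann. Inference}, \textbf{138}, 3200--3216.

\noindent Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields}, \textbf{81}, 79--109.

\noindent Hampel, F.R. (1974). The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.}, \textbf{69}, 383--393.

\noindent He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.}, \textbf{21}, 314--337.

\noindent Huber, P.J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, \textbf{36}, 1753--1758.

\noindent Huber, P.J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{10}, 269--278.

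\noindent Managoli, M.A., Sahasranand, K.R. and Prabhakaran, V.M. (2025). Robust hypothesis testing with abstention. arXiv:2501.12938.

\noindent Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, \textbf{18}, 1269--1283.

\noindent Shrotriya, S. and Neykov, M. (2022). Adversarial sign-corrupted isotonic regression. arXiv:2207.07075.

\noindent Wang, Y. and Huang, J. (2002). Limiting distribution for monotone median regression. \emph{J. Statist. Plann. Inference}, \textbf{108}, 281--287.

\noindent Wright, F.T. (1981). The asymptotic behavior of monotone regression estimates. \emph{Ann. Statist.}, \textbf{9}, 443--448.

\end{document}
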